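# THE PRICE OF NORMALIZING THE PARTIAL LIKELIHOOD IN COX REGRESSION WITH UNSUPERVISED CLUSTERING

Claude

*Autonomous unpublished manuscript*

*Abstract:* Cox models fitted within clusters use different risk sets for different partitions, so their partial log-likelihoods must be normalized before they are compared. This paper asks how accurate a normalization can be. Allowing any function of the observed times, event indicators and cluster labels, we show that the smallest worst-case error has exact order $n^{1/5}$. No smoothness of the baseline hazard or the censoring distribution is assumed. Every normalized information criterion that avoids overfitting can therefore miss coefficient differences of order $n^{-2/5}$, whereas out-of-cluster prediction detects differences of order $n^{-1/2}$. An explicit normalization attains the bound. When censoring is independent of the explanatory variables, the smallest error lies between $(\log n/\log\log n)^{1/2}$ and $(\log n)^{1/2}$. The consistency of BIC can then be restored, but a Wilks theorem still cannot.

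*Key words and phrases:* Cox regression, minimax rate, model selection, normalized partial log-likelihood, out-of-cluster prediction.

## 1. Introduction

We consider the choice of a partition when subjects are clustered by their explanatory variables and each cluster receives its own Cox model. Information criteria are well developed for Cox models that share their risk sets (Volinsky and Raftery, 2000; Xu et al., 2009; Ozaki and Ninomiya, 2022). Clustering changes the risk sets, which matters because the partial log-likelihood contains a term of order $n\log n$ (Li et al., 2018). Izzo and Melvin (2025) met the same dependence on risk-set size in subgroup discovery and replaced the partial likelihood by a pairwise score.

Ueki (2026) proposed two tools for this setting. The first is a normalized partial log-likelihood, which removes the $n\log n$ term from each cluster. The second is out-of-cluster prediction, which evaluates the coefficients fitted in one cluster on the data of another. The first tool raises a question. In a generalized linear model, splitting a homogeneous sample changes the maximized log-likelihood by $O_p(1)$, and both AIC and BIC rest on this fact. Does any normalization give the partial likelihood the same property?

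We show that none does. The best attainable error is of order $n^{1/5}$, so out-of-cluster prediction is polynomially more sensitive than every normalized in-cluster criterion. The polynomial loss is caused by censoring that depends on the explanatory variables. A logarithmic loss remains even when the only censoring is at the end of the study.

The proofs reduce normalization to estimating the realized log-likelihood of the cluster labels given the event times. For the lower bounds we use the random-sign mixtures of Ingster (1993). For the upper bounds we use a bias-corrected projection, in the spirit of Miller (1955) and Laurent (1996). The rate $n^{-2/5}$ is familiar from testing hypotheses about functions with one derivative (Ingster, 1993; see also Fan et al., 2001). Here it arises for a finite-dimensional hypothesis, and the Cox model itself supplies the derivative.

## 2. Methods

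### 2.1 Cox regression with unsupervised clustering

We observe $n$ independent copies of $(X,Y,\delta)$, where $X\in\mathbb R^p$, $Y=\min(T,C)$ and $\delta=1\{T\le C\}$. Given $X$, the times $T$ and $C$ are independent, and $T$ has cumulative hazard $\Lambda_0(t)e^{\eta(X)}$ with $\Lambda_0$ continuous. The law is *homogeneous* if $\eta(x)=\beta^Tx$.

**Partitions:** A partition $\mathcal A=(A_1,\dots,A_K)$ of $\mathbb R^p$ gives subject $i$ the label $k_i$ for which $X_i\in A_{k_i}$. We take $K\le K_{\max}$, with $p$ and $K_{\max}$ fixed, and write $\mathcal A_0$ for the partition with one cell. The lack of fit of $\mathcal A$ is
$$\mu(\mathcal A)=\sum_k\mu_k,\qquad \mu_k=\min_{\alpha,\beta}E\big[1_{A_k}(X)\{\eta(X)-\alpha-\beta^TX\}^2\big].$$
The minimizer in cell $k$ is $(\alpha_k,\beta_k)$.

**Regression model:** The partial log-likelihood of cluster $k$ is
$$\ell_k(\beta)=\sum_{i:\,k_i=k}\delta_i\Big(\beta^TX_i-\log\sum_{j:\,k_j=k,\ Y_j\ge Y_i}e^{\beta^TX_j}\Big).$$
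Let $\hat\beta_k$ maximize it over a fixed closed ball $\mathcal B$, and put $\hat\ell(\mathcal A)=\sum_k\ell_k(\hat\beta_k)$.

### 2.2 Normalized criteria and out-of-cluster prediction

**Normalizers:** A *normalizer* $N(\mathcal A)$ is any measurable function of
$$W=(Y_i,\delta_i,k_i)_{i\le n}.$$
The associated criterion maximizes $\hat\ell(\mathcal A)+N(\mathcal A)$. The normalizer of Ueki (2026) is $\sum_i\delta_i\log n_{k_i}$, where $n_k$ is the size of cluster $k$. Another example is $-\sum_k\ell_k(0)$. The AIC and BIC penalties can be absorbed into $N$.

When two clusters are compared with one, we write $\Delta=\hat\ell(\mathcal A)-\hat\ell(\mathcal A_0)$ and $N=N(\mathcal A)-N(\mathcal A_0)$. The criterion splits the sample if $\Delta+N>0$. The *error* of the normalizer is the order of $\Delta+N$ under homogeneous laws.

**Out-of-cluster prediction:** Let $D_{kl}=\ell_k(\hat\beta_k)-\ell_k(\hat\beta_l)$. The two exclusion procedures of Ueki (2026) discard a partition if $2D_{kl}<p\log n_k$ holds for some pair of clusters, in one direction or in both, respectively.

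### 2.3 Two new normalizers

Let $t_1<\dots<t_d$ be the event times, and let $R_i$ be the size of the pooled risk set at $t_i$. Let $Z_k\in\{0,1\}^d$ indicate the events that belong to cluster $k$. For an orthogonal projection $\Pi$ on $\mathbb R^d$ of rank $m$ whose range contains the constants, define
$$N(\mathcal A)=\sum_{k=1}^K\sum_{i=1}^d\phi\{(\Pi Z_k)_i\}-\frac{(K-1)m}{2},\tag{2.1}$$
where $\phi(x)=x\log x$ for $x>0$ and $\phi(x)=0$ otherwise.

**Block normalizer:** Divide the events into consecutive blocks. Each block starts at the first unused event $i$ and ends at the largest $j$ such that
$$(j-i+1)(R_i-R_j)^2\le n^{9/5}.\tag{2.2}$$
Let $\Pi$ average within blocks. If block $b$ has $d_b$ events, of which $d_{kb}$ lie in cluster $k$, then (2.1) equals
$$\sum_{b=1}^m\sum_{k=1}^K d_{kb}\log\frac{d_{kb}}{d_b}-\frac{(K-1)m}{2}.$$

**Polynomial normalizer:** Let $\Pi$ project onto the polynomials of degree less than $m$ in the pooled Nelson–Aalen values $\hat H_i=\sum_{j\le i}1/R_j$.

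### 2.4 Theoretical study

For a constant $M$, we use the following conditions.

- **(C1)** $\|X\|\le M$, $|\eta(X)|\le M$ and $1/M\le\Lambda_0(\tau)\le M$.
- **(C2)** $C\le\tau$ and $P(C=\tau\mid X)\ge1/M$.
- **(C3)** Every cell has $P(X\in A_k)\ge1/M$ and $\operatorname{cov}(X\mid X\in A_k)\succeq I_p/M$.
- **(C4)** $C$ is independent of $X$.

Condition (C4) is imposed only where stated. The ball $\mathcal B$ is centered at zero and has radius at least $M^3$, so it contains every $\beta_k$. Except in Corollary 1, which concerns a single law, $O_p$ statements are uniform over the laws and partitions satisfying the conditions. All proofs are in the Appendix.

**The ideal correction:** Put
$$s_k(t)=E\{1_{A_k}(X)e^{\eta(X)}1(Y\ge t)\},\qquad s=\sum_ks_k,\qquad q_k=s_k/s.$$
Thus $q_k(t)$ is the probability that an event at time $t$ belongs to cluster $k$. Define $L(\mathcal A)=\sum_i\delta_i\log q_{k_i}(Y_i)$, so that $L(\mathcal A_0)=0$.

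**Lemma 1.** *Under (C1)–(C3), there are constants $c_1,c_2>0$ and a random variable $\ell^*$, common to all partitions, such that*
$$-c_2n\mu(\mathcal A)-O_p(1)\le\hat\ell(\mathcal A)+L(\mathcal A)-\ell^*\le-c_1n\mu(\mathcal A)+O_p(1).\tag{2.3}$$

Hence $\hat\ell+L$ behaves like an ordinary maximized log-likelihood. However, $L$ is not available as a normalizer, because $q$ is unknown.

**Remark 1.** Apart from the common term $d\log n$, Ueki's normalizer is $L$ with $q_k(t)$ replaced by $n_k/n$. It falls short of $L$ by
$$n\int_0^\tau\sum_k s_k\log\frac{q_k}{P(X\in A_k)}\,d\Lambda_0+O_p(\sqrt n).$$
This is of order $n$ unless the observed events have the same subdistribution in every cluster.

**Lower bound:** Let $K=2$, $\tau=1$ and $\Lambda_0(t)=t$. Let $P_0$ be a homogeneous law with coefficient $\beta$ that satisfies (C1)–(C3) with some constant smaller than $M$. We treat two cases.

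- **(a)** On $[0,1)$, $C$ has a conditional hazard $\gamma(t\mid x)$ that is bounded and bounded away from zero, and $\beta^TX$ is not almost surely constant on $A_1$. Put $r_n=n^{1/5}$.
- **(b)** $C\equiv1$. Given $X\in A_1$, the support of $X$ lies in the interior of $A_1$. The subdistribution of $e^{\beta^TX}$ on $\{X\in A_1\}$ has, on some interval, a density $f$ bounded away from zero. Put $r_n=(\log n/\log\log n)^{1/2}$.

For example, take $X$ uniform on $[-2,-1]\cup[1,2]$, $A_1=(0,\infty)$ and $\beta=1$. Exponential censoring truncated at 1 gives (a), and $C\equiv1$ gives (b).

**Theorem 1.** *In either case, for every $\varepsilon>0$ there is $c>0$ with the following property. Let $h_n\in\mathbb R^p$ satisfy $n\|h_n\|^2\le cr_n$, with $h_n$ parallel to $\beta$ in case (b). For all large $n$ and every normalizer $N$, there is a law $P$ satisfying (C1)–(C3), with $\mu(\mathcal A)=0$, $\beta_1=\beta+h_n$ and $\beta_2=\beta$, such that*
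$$P(\Delta+N>-cr_n)\le P_0(\Delta+N>0)+\varepsilon.\tag{2.4}$$
*In case (a), $X$ has the same distribution under $P$ and $P_0$. In case (b), $C\equiv1$ under $P$. If $h_n=0$, then $P$ is homogeneous and is obtained from $P_0$ by changing $\gamma$, respectively $f$, by at most $\varepsilon$ in supremum norm.*

Thus a criterion that rarely splits under $P_0$ also rarely splits under some law whose coefficients differ by $(cr_n/n)^{1/2}$. This holds even if the normalizer is designed with full knowledge of $P_0$. The error also appears at laws that do not change with $n$.

**Corollary 1.** *In either case, for every sequence of normalizers and every positive sequence $\rho_n=o(r_n)$, there is a fixed homogeneous law of that type under which $\Delta+N$ is not $O_p(\rho_n)$. In particular, no normalizer gives $2(\Delta+N)$ a limiting distribution under all homogeneous laws, even with $C\equiv1$.*

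**Upper bound:** The normalizers of Section 2.3 attain the first rate and come within a factor $(\log\log n)^{1/2}$ of the second.

**Theorem 2.** *There is a constant $c_0$ such that (2.3) holds with $N$ in place of $L$ and $O_p(\rho_n)$ in place of $O_p(1)$, in each of the following settings.*

1. *(C1)–(C3) hold, $N$ is the block normalizer, and $\rho_n=n^{1/5}$.*
2. *(C1)–(C4) hold, $N$ is the polynomial normalizer with $c_0\log n\le m\le n^{1/4}$, and $\rho_n=\sqrt m$.*

*Let $\mathcal A^{(K)}$ be a candidate partition with $K$ cells, for $K\le K_{\max}$; the candidates need not be nested. Suppose that $a_n/\rho_n\to\infty$, $\mu(\mathcal A^{(K_{\rm true})})=0$, and $n\mu(\mathcal A^{(K)})/a_n\to\infty$ for $K<K_{\rm true}$. Then the minimizer of*
$$-2\{\hat\ell(\mathcal A^{(K)})+N(\mathcal A^{(K)})\}+Ka_n$$
*equals $K_{\rm true}$ with probability tending to 1.*

Under (C4), the choice $m=\lceil(\log n)^{3/2}\rceil$ permits the BIC penalty $a_n=p\log n$.

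For two correctly specified clusters, (C3) gives $\mu(\mathcal A_0)\ge\|\beta_1-\beta_2\|^2/(2M^2)$. Suppose we split when $\Delta+N$ exceeds a large multiple of $\rho_n$. Both error probabilities are then as small as desired once $\|\beta_1-\beta_2\|$ exceeds a large multiple of $(\rho_n/n)^{1/2}$. With Theorem 1, this identifies $n^{-2/5}$ as the exact detection rate of normalized criteria under (C1)–(C3).

**Comparison with out-of-cluster prediction:** The statistic $D_{kl}$ compares two fits on the same risk sets, so standard arguments give it the parametric rate.

**Proposition 1.** *Assume (C1)–(C3) and $\mu(\mathcal A)=0$. If $\beta_k=\beta_l$, then $D_{kl}=O_p(1)$. In general, $D_{kl}\ge c_3n\|\beta_k-\beta_l\|^2-O_p(1)$ for a constant $c_3>0$.*

In particular, suppose we choose two clusters whenever they survive either exclusion procedure. This rule is uniformly consistent when $\|\beta_1-\beta_2\|\gg(\log n/n)^{1/2}$. Table 1 collects the rates.

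*Table 1: Worst-case orders for the comparison of two clusters with one.*

| Method | Error of the normalizer | Detectable $\lVert\beta_1-\beta_2\rVert$ |
|---|---|---|
| Best normalizer, (C1)–(C3) | $n^{1/5}$ | $n^{-2/5}$ |
| Best normalizer, (C1)–(C4) | $(\log n)^{1/2+o(1)}$ | $n^{-1/2}(\log n)^{1/4+o(1)}$ |
| Out-of-cluster prediction, constant threshold | none needed | $n^{-1/2}$ |

**Remark 2.** As in Ueki (2026), the partitions are treated as given. The results extend to estimated labels that agree with the given ones with probability tending to 1. By conditioning, Theorem 2 also covers K-means centers computed from a separate sample, provided their cells satisfy (C3).

## 3. Discussion

The exponent $1/5$ has a simple source. The probability $q_k(t)$ changes only as subjects leave the risk set, so it is Lipschitz on the quantile scale of $Y$. Censoring can make it exactly this rough, by removing high-risk and low-risk subjects in alternation. The partial likelihood responds to these oscillations, while a normalizer cannot distinguish them from noise. Under (C4), the function is analytic on a suitable time scale, and only logarithmically many directions matter.

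The lower bound concerns corrections computed from $W$. Some restriction of this kind is necessary, since an arbitrary function of all the data could cancel $\Delta$ and substitute any other statistic. Methods that keep the risk sets fixed escape the bound. These include out-of-cluster prediction and interaction tests within one stratification. An exclusion step can only remove candidates, however, so it cannot recover a split that the in-cluster criterion has already missed.

The results are asymptotic, and we report no numerical experiments. The factor $(\log\log n)^{1/2}$ between the two bounds under (C4) remains open.

## Appendix

We write $\lesssim$ and $\asymp$ for relations that hold up to constants, and put $w=e^{\eta(X)}$. By (C1) and (C2), both $P(Y=\tau\mid X)$ and $P(\delta=1\mid X)$ are bounded away from zero. Hence $s_k\asymp q_k\asymp1$ on $[0,\tau]$. With probability tending to 1, every cluster has $\asymp n$ events and all its risk sets have $\asymp n$ members. Statements about sample counts refer to this event.

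### A.1 Proofs of Lemma 1 and Proposition 1

We use the counting-process martingales of Andersen and Gill (1982). Write $\ell_k[\eta]$ for $\ell_k$ with $\eta(x)$ in place of $\beta^Tx$. Let $\ell^*$ be the same quantity for the pooled sample.

**Step 1: the fit within a cluster.** Put
$$e(x)=\alpha_k+\beta_k^Tx-\eta(x),\qquad g(x)=(\beta-\beta_k)^Tx+e(x),\qquad z=\|\beta-\beta_k\|^2+\mu_k.$$
Taylor's formula gives
$$\ell_k(\beta)-\ell_k[\eta]=U(g)-\int_0^1(1-u)\sum_{i:\,k_i=k}\delta_iV_{i,u}(g)\,du.$$
Here $U(g)$ is the score at $\eta$ in direction $g$. The term $V_{i,u}(g)$ is the variance of $g$ over the cluster's risk set at $Y_i$, with weights proportional to $e^{\eta+ug}$.

The score is a martingale, linear in $g$, with $EU(g)^2\lesssim nE(1_{A_k}g^2)$. Applying this to $e$ and to the coordinates of $x$ gives $|U(g)|\le\sqrt{nz}\,O_p(1)$, uniformly in $\beta\in\mathcal B$.

For bounded $a$, consider $\sum_{j:\,k_j=k}\{g(X_j)-a\}^2$, with or without the restriction $Y_j=\tau$. Its expectation is $\asymp n(a^2+z)$, by (C2), (C3) and the orthogonality of $e$ to $(1,X)$ on $A_k$. Expand the square in $(1,X,e)$. The sums that do not involve $e$ deviate from their means by $O_p(\sqrt n)$, and the others by $O_p(\sqrt{n\mu_k})$. So, uniformly in $a$ and $\beta$, the sum lies between positive multiples of $n(a^2+z)$, up to $O_p(1)$.

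The normalized weights are $\asymp1/n$, and every risk set contains the cluster's subjects with $Y_j=\tau$. Thus $\sum_i\delta_iV_{i,u}(g)$ lies between positive multiples of $nz$, up to $O_p(1)$. Absorbing $U(g)$, we obtain, uniformly in $\beta\in\mathcal B$,
$$-c_2nz-O_p(1)\le\ell_k(\beta)-\ell_k[\eta]\le-c_1nz+O_p(1).\tag{A.1}$$

If $\mu(\mathcal A)=0$, then (A.1) gives $\hat\beta_k-\beta_k=O_p(n^{-1/2})$ and $\ell_k(\hat\beta_k)-\ell_k[\eta]=O_p(1)$. Evaluating (A.1) at $\hat\beta_l$ proves Proposition 1.

**Step 2: the labels.** Let $S_k(t)=\sum_{j:\,k_j=k}w_j1(Y_j\ge t)$, $S=\sum_kS_k$ and $\hat q_k=S_k/S$, with $\hat q=q$ if $S=0$. By definition,
$$\ell^*-\sum_k\ell_k[\eta]-L(\mathcal A)=\sum_i\delta_i\log\frac{\hat q_{k_i}(Y_i)}{q_{k_i}(Y_i)}.\tag{A.2}$$
The events of cluster $k$ have compensator $\int S\hat q_k\,d\Lambda_0$. The compensator of the right side of (A.2), and the predictable variation of its martingale part, are therefore
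$$\int_0^\tau S\sum_k\hat q_k\{\log(\hat q_k/q_k)\}^r\,d\Lambda_0,\qquad r=1,2.$$
Both are nonnegative and $\lesssim n\int_0^\tau\|\hat q-q\|^2d\Lambda_0$. The identity
$$\hat q_k-q_k=\frac{(S_k-ns_k)-\hat q_k(S-ns)}{ns}$$
gives $E\|\hat q(t)-q(t)\|^2\lesssim1/n$, so (A.2) is $O_p(1)$. Maximizing (A.1) over $\beta$ and summing over $k$ proves Lemma 1. ∎

### A.2 Proof of Theorem 1

Write $h=h_n$, and let $s_k$, $s$, $w$ and $E$ refer to $P_0$. Fix a small $\kappa>0$. Implied constants may depend on $P_0$, but not on $\kappa$.

We construct laws $P_\sigma$, $\sigma\in\{-1,1\}^m$, of the form stated in the theorem. They will satisfy $\sqrt m\asymp r_n$, $\mu(\mathcal A_0)\lesssim\|h\|^2$ and the following two properties.

- **(P1)** Under $P_\sigma$, the function $s_2$ is unchanged and $s_1$ becomes $s_1+b_\sigma$, where $b_\sigma=\sum_j\sigma_jb_j$ and $n\int_0^1b_\sigma^2\,dt\asymp\kappa^2\sqrt m$.
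- **(P2)** The law of one triple $(Y,\delta,k)$ has density $1+\sum_j\sigma_jg_j$ relative to its law under $P_0$. The $g_j$ are centered and orthogonal, with $Eg_j^2\lesssim\kappa^2/(n\sqrt m)$.

**Step 1: these properties suffice.** By (P2), the chi-square divergence between the laws of $W$ under the uniform mixture of the $P_\sigma$ and under $P_0$ satisfies
$$1+\chi^2=4^{-m}\sum_{\sigma,\sigma'}\Big(1+\sum_j\sigma_j\sigma_j'Eg_j^2\Big)^n\le\prod_j\cosh(nEg_j^2)\le e^{O(\kappa^4)}.$$
Choose $\kappa$ so that their total variation distance is at most $\varepsilon/2$.

Let $L_\sigma$ and $L_0$ be the versions of $L(\mathcal A)$ defined by $P_\sigma$ and $P_0$. Both are functions of $W$. By (P1), the change in $q_1$ is $b_\sigma s_2/\{s(s+b_\sigma)\}$. Under $P_\sigma$, the difference $L_\sigma-L_0$ is a sum of independent terms. Its mean is $n$ times an integrated Kullback–Leibler divergence, and so is $\asymp n\int b_\sigma^2\,dt$. Its variance is $\lesssim n\int b_\sigma^2\,dt$. By Chebyshev's inequality, there is $c_*>0$ such that $L_\sigma-L_0\ge4c_*r_n$ with probability tending to 1, uniformly in $\sigma$.

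Lemma 1, applied to $\mathcal A$ and $\mathcal A_0$ under $P_\sigma$, gives
$$\Delta+L_\sigma\le c_2n\mu(\mathcal A_0)+O_p(1).$$
Choose $c\le c_*$ so small that the first term is at most $c_*r_n$. Then
$$\min_\sigma P_\sigma(\Delta+L_0\le-2cr_n)\to1.$$
Under $P_0$, in contrast, Lemma 1 gives $\Delta+L_0=O_p(1)$. The event $G=\{N-L_0>cr_n\}$ depends only on $W$, so
$$
\begin{aligned}
2^{-m}\sum_\sigma P_\sigma(\Delta+N>-cr_n)&\le2^{-m}\sum_\sigma P_\sigma(G)+o(1)\\
&\le P_0(G)+\varepsilon/2+o(1)\\
&\le P_0(\Delta+N>0)+\varepsilon/2+o(1).
\end{aligned}
$$
The $o(1)$ terms do not depend on $N$. Hence some $P_\sigma$ satisfies (2.4).

**Step 2: construction in case (a).** Let $m=\lceil n^{2/5}\rceil$. Let $b_j(t)=(\kappa/m)\sin^2(\pi mt)$ on $[(j-1)/m,j/m]$, and $b_j=0$ elsewhere. Then
$$\int b_j^2\,dt\asymp\kappa^2/(n\sqrt m),\qquad|b_\sigma|+|b_\sigma'|\lesssim\kappa.$$

Keep the distribution of $X$ and the second cluster unchanged. On $A_1$, use the event hazard $w_h(x)=\exp\{\alpha_h+(\beta+h)^Tx\}$, where $\alpha_h=O(\|h\|)$ is chosen so that $E(1_{A_1}w_h)=E(1_{A_1}w)$. With $\bar w=E(w_h\mid X\in A_1)$, put
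$$u=\frac{w_h-\bar w}{E\{1_{A_1}(w_h-\bar w)^2\}}.$$
This function is bounded for small $h$, and it satisfies $E(1_{A_1}u)=0$ and $E(1_{A_1}uw_h)=1$.

Let $y_0(t,x)=P_0(Y\ge t\mid X=x)$. For $x\in A_1$, define
$$y_\sigma(t,x)=y_0(t,x)+a_\sigma(t)u(x),\qquad a_\sigma(t)=b_\sigma(t)+E\{1_{A_1}(w-w_h)y_0(t,X)\}.$$
We have $a_\sigma(0)=0$ and $|a_\sigma|+|a_\sigma'|\lesssim\kappa+\|h\|$. Thus $y_\sigma(0,x)=1$, and
$$\gamma_\sigma:=-\partial_t\log y_\sigma-w_h=\gamma+O(\kappa+\|h\|).$$
For small $\kappa$ and large $n$, this is a positive function within $\varepsilon$ of $\gamma$. Take it as the censoring hazard on $[0,1)$, and censor all remaining subjects at 1. The resulting law $P_\sigma$ satisfies (C1)–(C3) and has $P_\sigma(Y\ge t\mid X=x)=y_\sigma(t,x)$.

The two identities for $u$ give
$$E(1_{A_1}w_hy_\sigma)=s_1+b_\sigma,\qquad E(1_{A_1}y_\sigma)=E(1_{A_1}y_0).$$
The first is (P1). The second says that the law of $(Y,k)$ is unchanged. In cluster 1, the event subdensity therefore gains $b_\sigma$, and the censoring subdensity $\nu=E(1_{A_1}\gamma y_0)\asymp1$ loses $b_\sigma$. This gives (P2) with
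$$g_j=1(k=1)\,b_j(Y)\{\delta/s_1(Y)-(1-\delta)/\nu(Y)\},$$
since these functions have disjoint supports.

**Step 3: construction in case (b).** Divide an interval on which $f$ is bounded below, with left endpoint $w_0$, into $m+2$ pieces of length $\vartheta\asymp1/m$. Let $v(w)=v_j/w$ on piece $j$, for $j=0,\dots,m+1$, and let $v=0$ elsewhere. Replacing $f$ by $f+v$ changes $s_1$ by
$$b(t)=\int we^{-wt}v(w)\,dw=e^{-w_0t}\,\frac{1-e^{-\vartheta t}}{t}\,V(e^{-\vartheta t}),\qquad V(z)=\sum_{j=0}^{m+1}v_jz^j.$$

We use Markov's polynomial inequality (Borwein and Erdélyi, 1995): if $V$ has degree at most $r$, then on any interval $I$,
$$\max_I|V'|\le 2r^2\max_I|V|/|I|.\tag{A.3}$$
In particular, $|V|$ is at least half its maximum on a subinterval of length $|I|/(4r^2)$. For $I=[e^{-\vartheta},1]$, this gives $\max_I|V|\lesssim m^2\|b\|_2$. Lagrange interpolation at $m+2$ equally spaced points of $I$, whose spacing is $\asymp m^{-2}$, bounds the coefficients of $V$ by $m^{O(m)}\max_I|V|$. Hence
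$$\|v\|_\infty\le m^{O(m)}\|b\|_2.\tag{A.4}$$

The constraints $\int v=\int e^{-w}v=0$ leave a space of dimension at least $m$. By (A.4), the map $v\mapsto b$ is injective. In the image of this space, choose $b_1,\dots,b_m$ orthogonal in $L^2(dt/s_1)$, each with squared norm $\kappa^2/(n\sqrt m)$.

Take $m=\lfloor c'\log n/\log\log n\rfloor$ with $c'$ small. By (A.4), the preimage $v_\sigma$ of $b_\sigma$ satisfies $\max_\sigma\|v_\sigma\|_\infty\to0$. We may therefore reweight the distribution of $X$ on $A_1$ by $1+v_\sigma(w)/f(w)$. The constraints preserve the probability of the cluster and its mass censored at time 1. Thus (P1) and (P2) hold, with $g_j=1(k=1)\,\delta\,b_j(Y)/s_1(Y)$.

Finally, write $h=\theta\beta$. On $A_1$, replace $X$ by $X/(1+\theta)$ and $\beta$ by $(1+\theta)\beta$. For large $n$, this changes no label and no hazard, and (C1)–(C3) still hold.

In both constructions $|\eta(X)-\beta^TX|\lesssim\|h\|$, so $\mu(\mathcal A_0)\lesssim\|h\|^2$. ∎

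### A.3 Proof of Corollary 1

Start from any $P_0$ of the given type. Index nearby homogeneous laws by a small open supremum-norm ball of perturbations of $\gamma$ in case (a), or of perturbations of $f$ with integral zero in case (b). This ball is a Baire space.

For an integer $B$, let $F_B$ consist of the laws in the ball for which
$$P(|\Delta+N|>B\rho_n)\le1/5\quad\text{for all }n\ge B.$$
Each $F_B$ is closed, because for fixed $n$ the law of the sample depends continuously on the perturbation in total variation.

If the corollary were false, the $F_B$ would cover the ball, and some $F_B$ would have an interior point. Apply Theorem 1 at this point, with $h_n=0$ and the normalizer $N-B\rho_n$. Take $\varepsilon<1/2$ so small that the resulting law $P$ belongs to $F_B$. Once $2B\rho_n<cr_n$, (2.4) yields $4/5\le1/5+\varepsilon$, a contradiction. ∎

### A.4 Proof of Theorem 2

Condition on all $(Y_i,\delta_i)$. Then $\Pi$ is fixed, and the labels of the events are independent, with probabilities $q_{ik}=q_k(t_i)$. Write $\mathbf q_k=(q_{ik})_{i\le d}$ and $\Pi^\perp=I-\Pi$. Define
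$$a=\sum_k\big(\|\Pi^\perp\mathbf q_k\|^2+\|\Pi^\perp\log\mathbf q_k\|^2\big),\qquad\omega=\max_k\|\Pi^\perp\mathbf q_k\|_\infty,$$
$$\lambda=\sum_i\Pi_{ii}^{3/2},\qquad\zeta=\sum_{i,j}\Pi_{ij}^2\,\|q(t_i)-q(t_j)\|.$$

**Lemma 2.** *Conditionally on all $(Y_i,\delta_i)$, the normalizer (2.1) satisfies*
$$E|N(\mathcal A)-L(\mathcal A)|\lesssim\sqrt m+a(1+\omega)+\lambda+\zeta.$$

*Proof.* Put $\xi_k=Z_k-\mathbf q_k$ and $y_k=\Pi Z_k-\mathbf q_k=\Pi\xi_k-\Pi^\perp\mathbf q_k$. For $q\asymp1$ and every real $y$,
$$\phi(q+y)=(q+y)\log q+y+\frac{y^2}{2q}+O(|y|^3).$$
For $|y|\le q/2$ this is Taylor's formula, and otherwise every term is $O(|y|^3)$. Since $\Pi$ fixes constants, $\sum_ky_k=0$. Hence
$$N-L=-\sum_k\langle Z_k,\Pi^\perp\log\mathbf q_k\rangle+\frac12\Big\{\sum_{i,k}\frac{y_{ik}^2}{q_{ik}}-(K-1)m\Big\}+O\Big(\sum_{i,k}|y_{ik}|^3\Big).$$

The first term has mean $O(a)$ and variance $O(a)$. Hoeffding's inequality gives $E|(\Pi\xi_k)_i|^3\lesssim\Pi_{ii}^{3/2}$, so the last term has expectation $O(\lambda+a\omega)$.

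In the middle term, replacing $y_k$ by $\Pi\xi_k$ costs $O(a+\sqrt a)$ in $L^1$. Each remaining quadratic form in $\xi_k$ has matrix $\Pi\operatorname{diag}(1/\mathbf q_k)\Pi$, whose squared Frobenius norm is $O(m)$. The coordinates of $\xi_k$ are independent, centered and bounded, so the form has variance $O(m)$. The means add up to
$$\sum_{i,j}\Pi_{ij}^2\sum_k\frac{q_{jk}(1-q_{jk})}{q_{ik}}=(K-1)m+O(\zeta).$$
Since $\sqrt a\le a+\sqrt m$, the lemma follows. ∎

**Block normalizer.** For $t<t'$, we have $0\le s_k(t)-s_k(t')\le e^MP(t\le Y<t')$. Therefore
$$\|q(t)-q(t')\|\lesssim P(t\le Y<t'),\tag{A.5}$$
and the same bound holds for $\log q$.

For a block $b=\{i,\dots,j\}$ other than the last, put $G_b=R_i-R_{j+1}$. Maximality in (2.2) gives $2d_bG_b^2>n^{9/5}$. Also $\sum_bG_b\le n$ and $\sum_bd_b\le n$. Hölder's inequality yields
$$(m-1)n^{3/5}\le\sum_{b<m}(2d_b)^{1/3}G_b^{2/3}\le2^{1/3}n,$$
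so $m\lesssim n^{2/5}$. Moreover,
$$\lambda=\sum_bd_b^{-1/2}\le1+\sqrt2\,n^{-9/10}\sum_{b<m}G_b\lesssim n^{1/10}.$$

The empirical distribution function of $Y$ has uniform error $O_p(n^{-1/2})$. By (A.5), the oscillations of $q$ and $\log q$ on a block $\{i,\dots,j\}$ are thus $\lesssim(R_i-R_j)/n+O_p(n^{-1/2})$, simultaneously for all blocks. Now (2.2) gives
$$a\lesssim mn^{-1/5}+O_p(1)=O_p(n^{1/5}).$$
Clearly $\omega\le1$. Finally, $\zeta$ is at most the sum of the oscillations of $q$ over the blocks, which is $O(1)$ by (A.5). Lemma 2 gives $N-L=O_p(n^{1/5})$.

**Polynomial normalizer.** Put
$$F_k(u)=E(1_{A_k}we^{-wu}),\qquad F=\sum_{k=1}^KF_k,\qquad F_0(u)=Ee^{-wu},\qquad\psi=-\log F_0.$$
The marginal cumulative hazard of $T$ is $H=\psi\circ\Lambda_0$. Under (C4), $s_k(t)=P(C\ge t)F_k\{\Lambda_0(t)\}$. Thus
$$q_k=Q_k\circ H,\qquad Q_k=(F_k/F)\circ\psi^{-1}.$$

On the strip $|\operatorname{Im}u|\le\pi e^{-M}/8$, each of $F_k$, $F$ and $F_0$ has argument in $[-\pi/8,\pi/8]$ and modulus comparable to its value at $\operatorname{Re}u$. Hence $\psi'=F/F_0$ is bounded, and its real part is bounded away from zero. So $\psi$ is bi-Lipschitz on the strip and maps $\mathbb R$ onto $\mathbb R$. By the open mapping theorem, its image contains a strip of fixed width. It follows that $Q_k$ and $\log Q_k$ are analytic and uniformly bounded on a fixed complex neighborhood of any fixed compact interval.

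Bernstein's theorem states that such functions are within $O(\varrho^m)$, uniformly on the interval, of polynomials of degree less than $m$, for a fixed $\varrho<1$ (Trefethen, 2013, Theorem 8.2). Choose $c_0$ so that $\varrho^m\le1/n$ whenever $m\ge c_0\log n$.

Under (C4), the pooled sample is an ordinary independently censored sample. Doob's inequality for the Nelson–Aalen martingale gives $\max_i|\hat H_i-H(t_i)|=O_p(n^{-1/2})$. Consequently $a=O_p(1)$ and $\omega\le\sqrt a=O_p(1)$.

The nodes $\hat H_i$ have spacings $\asymp1/n$ and span an interval of length $\asymp1$. By (A.3), a polynomial $V$ of degree less than $m$ has $|V|$ at least half its maximum at $\gtrsim n/m^2$ nodes. Therefore
$$\Pi_{ii}=\sup_V\frac{V(\hat H_i)^2}{\sum_jV(\hat H_j)^2}\lesssim\frac{m^2}{n},\qquad\lambda\lesssim\frac{m^2}{\sqrt n}\le1.$$

To bound $\zeta$, let $J=\operatorname{diag}(\hat H_i)$. Multiplication by $J$ raises the degree of a polynomial by one, so $\Pi^\perp J\Pi$ has rank at most one and bounded norm. Hence $J\Pi-\Pi J=\Pi^\perp J\Pi-\Pi J\Pi^\perp$ has bounded Frobenius norm. By the Cauchy–Schwarz inequality,
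$$\zeta\lesssim\sum_{i,j}\Pi_{ij}^2|\hat H_i-\hat H_j|+O_p(m/\sqrt n)\le\sqrt m\,\|J\Pi-\Pi J\|_F+O_p(1).$$
Lemma 2 now gives $N-L=O_p(\sqrt m)$.

**Selection.** In both settings $N-L=O_p(\rho_n)$, so Lemma 1 gives the first assertion of the theorem. The criterion at $K$, minus its value at $K_{\rm true}$, is then at least
$$2c_1n\mu(\mathcal A^{(K)})+(K-K_{\rm true})a_n-O_p(\rho_n).$$
For each $K\ne K_{\rm true}$, this is positive with probability tending to 1. ∎

## References

Andersen, P. K. and R. D. Gill (1982). Cox's regression model for counting processes: A large sample study. *The Annals of Statistics 10*, 1100–1120.

Borwein, P. and T. Erdélyi (1995). *Polynomials and Polynomial Inequalities*. Springer.

Fan, J., C. Zhang, and J. Zhang (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *The Annals of Statistics 29*, 153–193.

Ingster, Y. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Mathematical Methods of Statistics 2*.

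Izzo, Z. and I. Melvin (2025). Subgroup discovery with the Cox model. arXiv:2512.20762.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. *The Annals of Statistics 24*, 659–681.

Li, R., J.-J. Ren, G. Yang, and Y. Yu (2018). Asymptotic behavior of Cox's partial likelihood and its application to variable selection. *Statistica Sinica 28*, 2713–2731.

Miller, G. A. (1955). Note on the bias of information estimates. In *Information Theory in Psychology*, 95–100. Free Press.

Ozaki, R. and Y. Ninomiya (2022). Information criteria for detecting change-points in the Cox proportional hazards model. arXiv:2203.15973.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

Ueki, M. (2026). Out-of-cluster prediction for model selection in regression with unsupervised clustering. *Statistica Sinica*, accepted. doi:10.5705/ss.202025.0466.

Volinsky, C. T. and A. E. Raftery (2000). Bayesian information criterion for censored survival models. *Biometrics 56*, 256–262.

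Xu, R., F. Vaida, and D. P. Harrington (2009). Using profile likelihood for semiparametric model selection with application to proportional hazards mixed models. *Statistica Sinica 19*, 819–842.
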